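# Unbiased Wavelet Synopses with Hard Guarantees

Claude

*Autonomous unpublished manuscript*

Probabilistic wavelet synopses, introduced by Garofalakis and Gibbons, round the wavelet coefficients of a data vector at random so that every answer is unbiased. Their size and accuracy depend on how the coins fall, and discarding unlucky outcomes can bring bias back. This article asks how many coefficients an unbiased synopsis needs if it must meet a space budget and an error bound *in every outcome*. The answer is a formula. Divide the magnitude of each coefficient by a local error tolerance, cap the ratio at 1, and add; call the sum $\Phi$. Every such synopsis needs $\Omega(\Phi)$ coefficients, and $O(1+\Phi)$ suffice. For one-dimensional Haar wavelets we prove this for point queries and for range sums, under absolute error and, for nonnegative data, under relative error $\varepsilon\le1$ with a sanity bound. The constructions take one pass and linear time. They rely on correlated rounding: on $N$ data values, independent coins can require $\Theta(\log N)$ times as much space. For absolute error on point queries, the formula extends to all periodized, bounded, compactly supported orthonormal wavelets, under the nonstandard decomposition in any fixed dimension. It fails for the standard multidimensional Haar decomposition.

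Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *probabilistic algorithms*; H.2.4 [**Database Management**]: Systems—*query processing*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Wavelets, data synopses, unbiased estimation, dependent rounding

## 1. INTRODUCTION

A wavelet synopsis replaces a large data vector by a few coefficients, from which queries are answered approximately. A user may reasonably want three things from it: that it fit in the space allotted, that each answer lie within a stated error, and that the answers be unbiased. The last matters when answers are combined. Suppose that $k$ partitions of a table are summarized separately, each with error at most $\varepsilon$. Their total can be off by $k\varepsilon$. If the synopses are also unbiased and independent, Hoeffding's inequality bounds the error by $\varepsilon\sqrt{2k\ln(2/\delta)}$ with probability $1-\delta$.

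Deterministic synopses provide the first two properties [Garofalakis and Kumar 2005; Guha and Harb 2008]. The probabilistic synopses of Garofalakis and Gibbons [2004] provide the third, but control only the *expected* size and the *variance* of each answer. We determine, up to constant factors, what it costs to have all three.

### 1.1 The Problem with Independent Coins

Garofalakis and Gibbons round each coefficient independently, either to zero or to a larger magnitude. To enforce a budget and to avoid poor synopses, they recommend tossing the coins several times and keeping a good outcome. This selection changes the distribution. For instance, if two coefficients are each retained with probability $1/2$, and we toss until at most one survives, then each survives with probability $1/3$. Both estimates are now biased.

Independence also costs accuracy. The 16 values in Table I have five nonzero Haar coefficients: $c_0=100$, $c_1=2$, $c_2=-2$, $c_4=2$ and $c_8=-102$. With an expected size of four, the best that independent rounding can do for the cell $d_0=0$ is a variance of 6. Scaling up the data makes the relative error of this cell as large as we like. The three equally likely synopses in the table, on the other hand, keep $c_0$ and $c_8$ and have at most four coefficients each. They average to the data, reproduce $d_0$ exactly, and never err by more than 13%.

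Table I. An Unbiased Synopsis with Hard Guarantees

| | Values stored for $c_1,c_2,c_4$ | $d_0$ | $d_1$ | $d_2,d_3$ | $d_4,\dots,d_7$ | $d_8,\dots,d_{15}$ |
|---|---|---|---|---|---|---|
| Data | $2,-2,2$ | 0 | 204 | 98 | 104 | 98 |
| Outcome 1 | $6,0,-4$ | 0 | 204 | 110 | 106 | 94 |
| Outcome 2 | $0,-6,8$ | 0 | 204 | 86 | 106 | 100 |
| Outcome 3 | $0,0,2$ | 0 | 204 | 98 | 100 | 100 |

### 1.2 Our Solution: Confining the Rounding Error

We cut the error tree into pieces of small total weight and sample a single coefficient from each. We then add a correction that cancels the sampling error everywhere below the piece. The correction has mean zero, so it introduces no bias. Each data cell is affected by only one piece, so errors do not accumulate along paths.

The resulting size is governed by

$$\Phi=\sum_v \min\Big\{1,\frac{|c_v|}{t_v}\Big\},\tag{1}$$

where $t_v$ is a tolerance that can be read off the data (Table II). Our contributions are as follows.

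(1) We prove a lower bound of $\Phi/3$ on the size of every unbiased Haar synopsis that meets the error bound, whatever values it stores and however its coins are correlated (Theorem 3.1).

(2) We match the bound for one-dimensional point queries with at most $48\Phi+2$ coefficients. This covers absolute error and, for nonnegative data, relative error $\varepsilon\le 1$ with a sanity bound (Theorem 3.3).

(3) We match it, with larger constants and under the same restrictions, when the guarantee must hold for *all range sums* (Theorems 3.4 and 3.5). Garofalakis and Gibbons [2004, Section 3.7] name better guarantees for range aggregates as a direction for future work.

(4) We show that, for relative point error, independent coins cost a factor of $\Theta(\log N)$ in space in the worst case. With less space their normalized standard error can be arbitrarily large (Theorem 4.1).

(5) We prove the formula for absolute point error in a class of bases that includes all periodized Daubechies wavelets, under the nonstandard decomposition in any fixed dimension (Theorem 5.1). We also show that it fails for the standard decomposition (Theorem 5.3).

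To our knowledge, no earlier wavelet synopsis is both unbiased and within a constant factor of the smallest size possible for a hard error bound.

### 1.3 Outline

Section 2 fixes notation and states the problem. Section 3 solves it for one-dimensional Haar wavelets, and Section 4 compares the solution with independent rounding. Section 5 treats several dimensions and general wavelets. Sections 6 to 8 cover related work, discussion and conclusions.

## 2. WAVELET BASICS

### 2.1 One-Dimensional Haar Wavelets

Let $d=(d_0,\dots,d_{N-1})$, where $N=2^n\ge2$. The *error tree* has internal nodes $1,\dots,N-1$. Node $v$ has children $2v$ and $2v+1$, and the leaves are the data cells. Let $I_v$ be the set of cells below $v$, and let $a_v$ be the average of $d$ over $I_v$. The vector $h_v$ is $+1$ on the left half of $I_v$, $-1$ on the right half, and zero elsewhere; $h_0$ is the all-ones vector. Then

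$$d=\sum_{v=0}^{N-1}c_vh_v,\qquad c_0=a_1,\qquad a_{2v}=a_v+c_v,\qquad a_{2v+1}=a_v-c_v\quad(v\geq1).$$

For a range $R$ of consecutive cells, $d(R)$ denotes the sum of $d$ over $R$.

### 2.2 Synopses and Error Guarantees

A *synopsis* is a random vector $Z\in\mathbb R^N$. Its size $|Z|$ is its number of nonzero entries, and it reconstructs the data as $\hat d=\sum_vZ_vh_v$. It is *unbiased* if $E[\hat d]=d$, or equivalently $E[Z]=c$. The stored values are unrestricted.

Table II lists the four guarantees that we study. The two absolute guarantees allow any real data and any $\varepsilon>0$. For the two relative guarantees we assume throughout that $d\ge0$, $0<\varepsilon\le1$, and the sanity bound $S$ is positive. In each case $\Phi$ is the sum (1) over $v\ge1$.

Table II. Guarantees and Tolerances

| Guarantee | Error allowed | Tolerance $t_v$ |
|---|---|---|
| Point, absolute | $\varepsilon$ at every cell | $\varepsilon$ |
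| Point, relative | $\varepsilon\max\{d_i,S\}$ at every cell $i$ | $\varepsilon\max\{a_v,S\}$ |
| Range, absolute | $\varepsilon$ on every range sum | $\varepsilon/\lvert I_v\rvert$ |
| Range, relative | $\varepsilon\max\{d(R),S\}$ on every range $R$ | $\varepsilon\max\{a_v,S/\lvert I_v\rvert\}$ |

Let $M$ be the largest ratio of actual error to allowed error over all queries. This is a random variable.

**[Unbiased Synopsis with Hard Guarantees].** Find the least $B$ for which some unbiased synopsis has $|Z|\le B$ and $M\le1$ in every outcome. □

Running times count arithmetic operations and biased coin tosses at unit cost.

## 3. UNBIASED SYNOPSES WITH HARD GUARANTEES

We begin with the lower bound. We then describe the general construction and apply it to points and to ranges.

### 3.1 A Lower Bound for All Unbiased Synopses

A coefficient that is usually dropped must, to remain unbiased, be greatly inflated when it is kept. The error bound limits this inflation.

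THEOREM 3.1. *For each guarantee in Table II, every unbiased synopsis satisfies*

$$\Phi\le E\big[(1+2M)\,|Z|\big].$$

*In particular, if $M\le1$ always, then $E|Z|\ge\Phi/3$. If $|Z|\le B$ always and merely $E[M]\le1$, then $B\ge\Phi/3$.*

PROOF. We first show that $|Z_v-c_v|\le2Mt_v$ for $v\geq 1$. The quantity $|I_v|(Z_v-c_v)$ is the sum of $\hat d-d$ over the left half of $I_v$, minus its sum over the right half. For point guarantees, $|Z_v-c_v|$ is therefore at most $M$ times the average allowed error on $I_v$. That average is $\varepsilon$ in the absolute case, and at most $\varepsilon(a_v+S)\le2t_v$ in the relative case. For range guarantees, each half of $I_v$ is a range whose allowed error is at most $t_v|I_v|$. This proves the claim.

Let $X_v$ be the indicator of $Z_v\ne0$, and let $y_v=E[X_v]$. From $E[Z_v-c_v]=0$ we get $(1-y_v)c_v=E[(Z_v-c_v)X_v]$. A minimum is at most any convex combination, so

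$$\min\Big\{1,\frac{|c_v|}{t_v}\Big\}\le y_v+(1-y_v)\frac{|c_v|}{t_v}\le E[(1+2M)X_v].$$

Summing over $v$ completes the proof. □

### 3.2 The General Approach

3.2.1 *Cutting the Tree.* Consider a finite rooted tree in which every node has at most $\Delta$ children. Each node $v$ carries a weight $w_v\in[0,\infty]$ and a set $I_v$, and the sets of its children are disjoint subsets of $I_v$.

Given a set $K$ of *kept* nodes, we call the connected components of the other nodes *pieces*. An *exit* of a piece is a kept node whose parent is in the piece. If a piece has top node $r$ and a single exit $u$, its *ring* is $I_r\setminus I_u$. If it has no exit, its ring is $I_r$.

LEMMA 3.2. *Let $\theta>0$ and $m=\sum_v\min\{1,w_v/\theta\}$. One postorder traversal finds a set $K$ with $|K|\le2m$ such that every piece has total weight less than $\theta$ and at most one exit. There are at most $\Delta|K|+1$ pieces, at most $|K|$ of them have an exit, and their rings are disjoint.*

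PROOF. Define the *open set* of $v$ to be $v$ together with the open sets of its children that were not kept. Call $v$ *heavy* if its open set has weight at least $\theta$. Keep $v$ if it is heavy, or if at least two of its child subtrees contain kept nodes.

The open sets of distinct kept nodes are disjoint, and that of a heavy node contributes at least 1 to $m$. So there are at most $m$ heavy nodes. By induction, every kept node has a heavy node in its subtree. A kept node that is not heavy is therefore a branching node of the tree formed by the paths from the root to the heavy nodes. That tree has at most $m$ leaves, hence at most $m$ branching nodes, and $|K|\le2m$.

A piece is the open set of its top node, which is not heavy, so its weight is less than $\theta$. If it had two exits, neither would be an ancestor of the other. Their lowest common ancestor would then lie in the piece and yet be kept, which is impossible. The counts follow because the top of a piece is the root or a child of a kept node, and a kept node is the exit of at most one piece.

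Finally, take two pieces with tops $r$ and $r'$. If neither top is an ancestor of the other, then $I_r$ and $I_{r'}$ are disjoint. If $r'$ is below $r$, the path from $r$ to $r'$ leaves the first piece through its exit $u$, so $I_{r'}\subseteq I_u$. In both cases the rings are disjoint. □

3.2.2 *Sampling and Correcting.* Let $f=\sum_v b_vg_v$ be a combination of vectors $g_v$, and call $\mu=\sum_v|b_v|$ its *mass*. To *sample* $f$, draw one index $v$ with probability $|b_v|/\mu$ and set $Y=\mu\,\mathrm{sgn}(b_v)\,g_v$. If $\mu=0$, set $Y=0$. Then

$$e=Y-f\ \text{ has mean zero and mass at most }2\mu.\tag{2}$$

Each of our constructions stores the kept nodes exactly and samples each piece. It then subtracts from the sample a few terms chosen to cancel $e$ on the exit. These terms depend *linearly* on $e$, so they too have mean zero.

### 3.3 Rounding for Point Queries

We allow the error at a cell to be a function $\tau$ of its value. The choices $\tau(x)=\varepsilon$ and $\tau(x)=\varepsilon\max\{x,S\}$ give the two point guarantees. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The algorithm appears in Figure 1.

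```
procedure RingRound(d, τ)
1. compute all a_v and c_v; set w_v := |c_v| / τ(a_v)
2. apply Lemma 3.2 to the internal nodes, with θ = 1/6
3. Z := 0;  Z_0 := c_0;  Z_v := c_v for every kept node v
4. for each piece G with μ := Σ_{v∈G} |c_v| > 0 do
5.     draw v ∈ G with probability |c_v|/μ;  Z_v := μ·sgn(c_v)
6.     if G has an exit u, with parent p, then
7.         δ := the value on I_u of Σ_{x∈G} (Z_x − c_x) h_x
8.         Z_p := Z_p − δ·(the value of h_p on I_u)
9. return Z
```

Fig. 1. The RingRound algorithm. With $\tau(x)=0.4\max\{x,1\}$ it produces Table I.

THEOREM 3.3. *Let $\tau$ be nonnegative and 1-Lipschitz on an interval containing the data values, and let $\Phi_\tau=\sum_{v\ge1}\min\{1,|c_v|/\tau(a_v)\}$. Then RingRound is unbiased, and in every outcome*

$$|Z|\le48\Phi_\tau+2\qquad\text{and}\qquad|\hat d_i-d_i|\le\tau(d_i)\ \text{ for all }i.$$

PROOF. In Lemma 3.2 we have $m\le6\Phi_\tau$, so $|K|\le12\Phi_\tau$. We store $c_0$, the kept nodes, at most $2|K|+1$ samples and at most $|K|$ corrections. The total is at most $4|K|+2$.

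Consider a piece $G$ with top $r$ and mass $\mu$. Its sampling error $e$ vanishes outside $I_r$, and $\|e\|_\infty\le2\mu$ by (2). Suppose that $G$ has an exit $u$. No node of $G$ lies in the subtree of $u$, so $e$ takes a constant value $\delta$ on $I_u$. We have $E[\delta]=0$ and $|\delta|\le2\mu$. Step 8 subtracts a multiple of $h_p$ that equals $\delta$ on $I_u$. Thus, with or without an exit, the final error of $G$ has mean zero, vanishes outside its ring, and is at most $4\mu$ in magnitude.

Since the rings are disjoint, it remains to show that $4\mu\le\tau(d_i)$ for each cell $i$ in the ring of $G$. All internal nodes on the path from $r$ to $i$ lie in $G$, since otherwise this path would pass through the exit. Take any $v\in G$ and follow the tree path from $v$ to $i$. Every edge on it has its upper endpoint $x$ in $G$ and changes the average by $\pm c_x$. No node is the upper endpoint of more than two of these edges. Hence $|a_v-d_i|\le2\mu$, and so $\tau(a_v)\le\tau(d_i)+2\mu$. It follows that

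$$\mu=\sum_{v\in G}w_v\,\tau(a_v)\le\tfrac16\big(\tau(d_i)+2\mu\big),$$

which rearranges to $4\mu\le\tau(d_i)$. □

### 3.4 Rounding for Range Sums: Absolute Error

For range sums we apply the same idea to prefix sums. There the error on an exit is linear rather than constant, and two corrections are needed.

THEOREM 3.4. *For the absolute range guarantee there is an unbiased synopsis with $M\le1$ and $|Z|\le80\Phi+2$ in every outcome.*

PROOF. Identify cell $i$ with the real interval $[i,i+1]$, and $I_v$ with the union of its cells. Extend prefix sums linearly between the integers. For $v\ge1$, the prefix-sum function of $c_vh_v$ is $b_v\Lambda_v$. Here $b_v=c_v|I_v|/2$, and $\Lambda_v$ is the tent that equals 1 at the midpoint of $I_v$ and vanishes outside the interior of $I_v$. Storing a multiple of a tent takes one Haar coefficient.

Apply Lemma 3.2 with $w_v=|b_v|$ and $\theta=\varepsilon/16$. Then $m\le8\Phi$ and $|K|\le16\Phi$. Store $c_0$ and the kept nodes exactly. For each piece $G$, sample $\sum_{v\in G}b_v\Lambda_v$. The error $e$ satisfies $\|e\|_\infty\le2\theta$, and it vanishes outside the interior of $I_r$, where $r$ is the top of $G$.

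Suppose that $G$ has an exit $u$ with parent $p$. Every tent of $G$ is linear on $I_u$. One endpoint $x$ of $I_u$ is the midpoint of $I_p$. The other endpoint $x'$ is an endpoint of $I_p$. So $x'$ is either an endpoint of $I_r$, in which case $e(x')=0$, or the midpoint of $I_q$ for a proper ancestor $q\in G$ of $p$. In the latter case subtract $e(x')\Lambda_q$, which makes the error zero at $x'$. Then subtract the multiple of $\Lambda_p$ that makes the error zero at $x$. This does not disturb $x'$, because $\Lambda_p(x')=0$.

Both corrections are linear in $e$, and each at most doubles the maximum error. The final error of $G$ is linear on $I_u$ and zero at both ends, hence zero on all of $I_u$. It thus has mean zero, is at most $8\theta=\varepsilon/2$ in magnitude, and vanishes outside the interior of the ring. These interiors are disjoint, so every prefix sum is within $\varepsilon/2$ and every range sum is within $\varepsilon$. The size is at most $1+|K|+(2|K|+1)+2|K|\le80\Phi+2$. □

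### 3.5 Rounding for Range Sums: Relative Error

Where a subtree holds more than $S$ in total, the relative range guarantee behaves like a point guarantee. Elsewhere it behaves like an absolute one. We split the data accordingly.

THEOREM 3.5. *For the relative range guarantee ($d\ge0$, $\varepsilon\le1$, $S>0$) there is an unbiased synopsis with $M\le1$ and $|Z|\le288\Phi+4$ in every outcome.*

PROOF. Call an internal node *large* if $d(I_v)>S$, and *small* otherwise. Ancestors of large nodes are large. We have $t_v=\varepsilon a_v$ at large nodes and $t_v=\varepsilon S/|I_v|$ at small ones. Split $\Phi=\Phi_{\rm large}+\Phi_{\rm small}$ accordingly, and put

$$d'=c_0h_0+\sum_{v\text{ large}}c_vh_v,\qquad d''=d-d'.$$

The maximal small nodes, together with the leaves whose parents are large, partition the cells into *blocks*. On each block, $d'$ equals the average of $d$. In particular $d'\ge0$, and $d'$ has average $a_v$ at every large node $v$. A range $R$ cuts at most two blocks. A block that is cut has at least two cells, so it is small. Hence

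$$d'(R)\le d(R)+2S\le3\max\{d(R),S\}.$$

Apply Theorem 3.3 to $d'$ with $\tau(x)=\varepsilon x/6$. This uses at most $288\Phi_{\rm large}+2$ coefficients. Its error on $R$ is at most $\varepsilon d'(R)/6\le(\varepsilon/2)\max\{d(R),S\}$. Apply Theorem 3.4 to $d''$ with allowed error $\varepsilon S/2$. This uses at most $160\Phi_{\rm small}+2$ coefficients. The sum of the two synopses has the required properties. □

### 3.6 Summary of the Approach

For all four guarantees, the least possible size lies between $\Phi/3$ and $288\Phi+4$. Given $\varepsilon$ (and $S$), each construction runs in one left-to-right pass, with $O(N)$ time and $O(\log N)$ words of memory besides the output.

To see this, note that such a pass produces the pairs $(a_v,c_v)$ in postorder, with $O(\log N)$ open sets pending at any time. For each open set we maintain its weight, its mass, one sampled term, and its exit, if any. We also maintain the exact contribution of its terms on the exit or, for prefix sums, at the two endpoints of the exit. Merging open sets updates this information in constant time, the new sample being chosen among the old ones in proportion to their masses. A piece is output when the parent of its top node is kept, or when the pass ends. The two parts of Theorem 3.5 run side by side.

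## 4. COMPARISON WITH INDEPENDENT ROUNDING

Call a synopsis *independent* if its entries are mutually independent. This class contains the unbiased schemes of Garofalakis and Gibbons [2004] for every choice of rounding values. Their objective is the maximum *normalized standard error*,

$$\max_i\ \frac{\sqrt{\mathrm{Var}(\hat d_i)}}{\max\{d_i,S\}}.$$

The relative point guarantee implies that this quantity is at most $\varepsilon$. Part (a) below therefore compares the two approaches on the objective for which independent rounding was designed.

THEOREM 4.1. *Consider the relative point guarantee.*

(a) *Let $N=k2^{L+1}$, where $k$ is a power of two and $L\ge1$. For every $H>0$ there is a nonnegative data vector with $\Phi\le2k$ on which every independent unbiased synopsis of expected size at most $kL/2$ has maximum normalized standard error at least $\varepsilon H/(S\sqrt L)$.*

(b) *For all nonnegative data, some independent unbiased synopsis of expected size $O((1+\Phi)\log N)$ has $M\le1$ in every outcome.*

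PROOF. (a) The data consist of $k$ identical blocks, each of average $H$. Within a block, give the first $L$ nodes of the leftmost path the coefficient $\eta=\varepsilon H/L$. Give the last internal node of that path the coefficient $-(H+L\eta)$, and give all other nodes the coefficient zero. The first cell of the block is then 0, and the other cells are at least $H-\eta\ge0$. The averages at the internal nodes of the path are at least $H$, so each block contributes at most 2 to $\Phi$.

In some block, the probabilities $y_1,\dots,y_L$ that the first $L$ entries of the path are nonzero sum to at most $L/2$. By the Cauchy–Schwarz inequality, an entry with mean $\eta$ that is nonzero with probability $y$ has variance at least $\eta^2(1/y-1)$. By independence and convexity, the first cell of this block has variance at least

$$\eta^2\sum_{j=1}^L\Big(\frac1{y_j}-1\Big)\ge L\eta^2=\frac{\varepsilon^2H^2}{L}.$$

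(b) Use the partition of Theorem 3.3. Store $c_0$, the kept nodes and all their ancestors exactly, at a cost of at most $1+n|K|$. Consider any other nonzero coefficient, lying in a piece of mass $\mu$. If $|c_v|\ge\mu/n$, store it exactly. Otherwise round it independently and without bias to $0$ or to $\mathrm{sgn}(c_v)\mu/n$. This costs at most $n$ per piece in expectation. The rounded ancestors of a cell $i$ all lie in one piece, and the ring of that piece contains $i$. There are at most $n$ of them, so the error at $i$ is at most $\mu\le\tau(d_i)$. □

On the data of part (a), RingRound stores at most $96k+2$ coefficients and has relative error at most $\varepsilon$ for every $H$. With $k=1$, a constant number of correlated coefficients thus suffices where $(\log_2N-1)/2$ independent ones leave an unbounded error. Part (b) shows that the gap in space is never more than logarithmic.

## 5. EXTENSION TO MULTIDIMENSIONAL AND GENERAL WAVELETS

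Throughout this section the data form a $D$-dimensional array of side $N=2^n$.

### 5.1 The Nonstandard Haar Decomposition

Each node of the error tree is now a cube with $2^D$ children and $2^D-1$ coefficients. Its basis vectors take the values $\pm1$ on the cube and are constant on each child. The proof of Theorem 3.3 carries over if $|c_v|$ is read as the sum of the magnitudes of the coefficients at $v$. The average of a child then differs from $a_v$ by at most $|c_v|$, and any one basis vector of $p$ can serve for the correction. The size is at most

$$1+(2^D-1)|K|+(2^D|K|+1)+|K|\le24\cdot2^D\Phi+2,$$

where $\Phi$ is summed over the individual coefficients. The proof of Theorem 3.1 is unchanged. Both point guarantees therefore extend to every fixed $D$.

### 5.2 Compactly Supported Wavelets

Smoother wavelets raise two difficulties. Their supports overlap and do not form a tree, and a few wavelets no longer suffice to cancel an error exactly. We address the first with several shifted trees. For the second, we cancel with scaling vectors and then convert these to wavelets recursively.

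View the cells as the torus $(\mathbb Z/N\mathbb Z)^D$ with the $\ell_\infty$ distance, and write $s_j=2^{n-j}$. A *multiresolution basis* comes from nested subspaces $V_0\subset\dots\subset V_n$, where $V_n$ contains all arrays. The space $V_j$ has an orthogonal basis of *scaling vectors* $\varphi_{j,k}$, indexed by $k\in\{0,\dots,2^j-1\}^D$. The orthogonal complement of $V_j$ in $V_{j+1}$ has an orthogonal basis with $2^D-1$ *wavelets* for each such $k$. All these vectors are said to have *level* $j$ and *center* $s_jk$. They are scaled, like the Haar vectors, to have squared norm $s_j^D$. The *basis vectors* $\psi_\lambda$ are the wavelets together with $\varphi_{0,0}$. We write $Wc=\sum_\lambda c_\lambda\psi_\lambda$.

For $A\ge1$, call the basis *$A$-local* if every scaling vector and wavelet of level $j$ has entries at most $A$ in magnitude and vanishes at distance greater than $As_j$ from its center.

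Every compactly supported orthonormal multiresolution wavelet with a bounded scaling function $\varphi$ gives such a basis by periodization, with $A$ independent of $N$. This includes the wavelets of Daubechies [1992]. Indeed, in one dimension and before periodization, the entries at level $j$ are $s_j\int g(x)\varphi(s_jx-i)\,dx$, where $g$ is the scaling function or the wavelet. They are bounded by $\|g\|_\infty\|\varphi\|_1$ and vanish unless $|i|=O(s_j)$. Periodization and the nonstandard tensor product change only the constants.

Put $\gamma=(2A+1)^{D/2}$. By the Cauchy–Schwarz inequality, each of these vectors $g$ of level $j$ satisfies

$$\|g\|_1\le\gamma s_j^D,\qquad\text{and hence}\qquad s_j^{-D}|\langle f,g\rangle|\le\gamma\|f\|_\infty\ \text{ for all }f.\tag{3}$$

Below, $C$, $C_0$ and the $O(\cdot)$ notation involve constants that depend only on $A$ and $D$.

THEOREM 5.1. *Let $d=Wc$ in an $A$-local basis, let $\varepsilon>0$, and let $\Phi=\sum_\lambda\min\{1,|c_\lambda|/\varepsilon\}$. Every unbiased synopsis that always has $\|WZ-d\|_\infty\le\varepsilon$ satisfies $E|Z|\ge\Phi/(1+\gamma)$. Some unbiased synopsis always has $\|WZ-d\|_\infty\le\varepsilon$ and $|Z|=O(1+\Phi)$.*

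The main step is one round of rounding that leaves behind a residual of smaller mass.

LEMMA 5.2. *Suppose that $\|c\|_1\le m\theta$, where $m\ge1$ and $\theta>0$. There are random coefficient vectors $Z'$ and $c'$ with $E[Z'+c']=c$ such that, in every outcome,*

$$|Z'|\le Cm,\qquad\|c'\|_1\le\tfrac14\|c\|_1,\qquad\|W(Z'+c'-c)\|_\infty\le C\theta.$$

PROOF. *Step 1: Placing the basis vectors in trees.* On the circle of length $N$, consider two systems of half-open dyadic arcs, with origins $0$ and $N/3$. Arcs of level $i$ have length $s_i$. At level $i$, the endpoints of the two systems are at least $s_i/3$ apart, because $N/3-zs_i=s_i(2^i-3z)/3$ and $2^i\neq3z$ for every integer $z$. A closed arc shorter than $s_i/3$ therefore avoids the endpoints of one system and lies in one of its arcs of level $i$. Choosing a system in each coordinate gives $2^D$ *grids* of dyadic cubes. Each grid is a tree whose root is the whole torus.

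Let $\kappa$ be the least integer with $2^\kappa>12A$. For $\psi_\lambda$ of level $j$, let $B_\lambda$ be the box of radius $2As_j$ about its center. If $j>\kappa$, the side of this box is less than $s_{j-\kappa}/3$, and we assign $\lambda$ to a cube of level $j-\kappa$, in some grid, that contains $B_\lambda$. If $j\le\kappa$, we assign $\lambda$ to the root of the first grid. Each cube receives at most $2^{(\kappa+1)D}$ indices. We truncate the grids at level $\max\{0,n-1-\kappa\}$.

*Step 2: Sampling and correcting.* Give each cube the weight $\sum|c_\lambda|$, summed over its indices, and apply Lemma 3.2 to each grid with threshold $\theta$. There are $O(m)$ kept cubes and $O(m)$ pieces. Store the coefficients of the kept cubes exactly, and sample each piece. A piece with top cube $Q$ and mass $\mu<\theta$ has a sampling error $e$ that vanishes outside $Q$. By (2), $\|e\|_\infty\le2A\mu$.

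Suppose that the piece has an exit $U$, of level $i\ge1$, and put $\ell=i+\kappa\le n-1$. Let $e_1$ consist of the terms of $e$ that are assigned to ancestors of $U$. The other terms are assigned to cubes disjoint from $U$, so $e=e_1$ on $U$. The terms of $e_1$ have levels less than $\ell$, so $e_1\in V_\ell$. By (2) and (3),

$$e_1=\sum_k\beta_k\varphi_{\ell,k},\qquad|\beta_k|\le2\gamma A\mu.$$

Let $J$ be the set of $k$ for which $\varphi_{\ell,k}$ is nonzero somewhere on $U$. Since $U$ has side $2^\kappa s_\ell$, we have $|J|\le(2^\kappa+2A+1)^D$. Subtract from the sample the correction

$$\rho=\sum_{k\in J}\beta_k\varphi_{\ell,k}.$$

The set $J$ is not random and the $\beta_k$ are linear in the sampled error terms, so $E[\rho]=0$. By the choice of $J$, the difference $e-\rho$ vanishes on $U$.

It also vanishes outside $Q$. Indeed, if $\beta_k\ne0$, then $\varphi_{\ell,k}$ overlaps some $\psi_\lambda$ of the piece whose level $j$ is less than $\ell$. Its support is then within distance $As_j+2As_\ell\le2As_j$ of the center of $\psi_\lambda$, and so lies in $B_\lambda\subseteq Q$.

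Each piece therefore leaves a mean-zero error of magnitude $O(\theta)$ that is supported in its ring. The rings of one grid are disjoint, and there are $2^D$ grids. We have obtained a random array $g$ with $E[g]=Wc$ and $\|g-Wc\|_\infty=O(\theta)$. It is a combination of $O(m)$ basis vectors and $O(m)$ scaling vectors, and the scaling vectors have total mass at most $C_0\|c\|_1$.

*Step 3: Removing the scaling vectors.* Each $\varphi_{\ell,k}$ is a combination of basis vectors of levels $j<\ell$. Only $O(1)$ basis vectors of each such level overlap it. By (3), each of these has a coefficient of magnitude at most

$$s_j^{-D}\cdot A\cdot\gamma s_\ell^D=A\gamma\,2^{-(\ell-j)D}.$$

For a suitable constant $t$, the terms with $j<\ell-t$ thus have total mass at most $1/(4C_0)$. The remaining terms number $O(1)$. Expand every scaling vector in $g$ in this way. Put the terms with $j<\ell-t$ into $c'$, and put everything else in $g$ into $Z'$. Then $W(Z'+c')=g$, and all three bounds hold. □

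PROOF OF THEOREM 5.1. By (3), the error bound forces $|Z_\lambda-c_\lambda|\le\gamma\varepsilon$. The second half of the proof of Theorem 3.1 then gives the lower bound.

For the upper bound, take the constant $C$ of Lemma 5.2 to be at least $A$. We claim that if $m$ is a power of two and $\|c\|_1\le m\theta$, then $c$ has an unbiased synopsis of size at most $2Cm$ and error at most $2C\theta$. For $m=1$, a single sample suffices, by (2). For $m\ge2$, apply Lemma 5.2. In every outcome $\|c'\|_1\le(m/2)(\theta/2)$. By induction, conditionally on that outcome, $c'$ has an unbiased synopsis $Z''$ of size at most $Cm$ and error at most $C\theta$. The synopsis $Z'+Z''$ proves the claim.

Now store exactly the coefficients that exceed $\varepsilon$ in magnitude. There are at most $\Phi$ of them, and the others have mass at most $\varepsilon\Phi$. Apply the claim to the others, with $\theta=\varepsilon/(2C)$ and with $m$ the least power of two that is at least $\max\{1,2C\Phi\}$. □

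### 5.3 The Standard Haar Decomposition

The standard decomposition uses all products of one-dimensional Haar vectors, so a single basis vector may mix different scales. Here the formula is false.

THEOREM 5.3. *Fix $D\ge2$. In the standard Haar basis, scaled to take the values $0$ and $\pm1$, there are data and an $\varepsilon$ with $\Phi\geq1$ for which every synopsis with absolute point error at most $\varepsilon$, biased or not, has size $\Omega\big(\Phi\,(\log N)^{(D-1)/2}\big)$.*

PROOF. There are $\nu=\binom{n+D-2}{D-1}$ tuples of nonnegative levels with $j_1+\dots+j_D=n-1$. Each tuple gives $2^{n-1}$ product wavelets, and each of these is supported on a $2^{-(n-1)}$ fraction of the cells. Give these $T=\nu2^{n-1}$ wavelets the coefficient 1, give all others the coefficient 0, and let $\varepsilon=\sqrt\nu/2$. Then $1\le\Phi\le2T/\sqrt\nu$.

A synopsis of size less than $3T/4$ omits more than $T/4$ of these wavelets. By orthogonality, its mean squared error exceeds $\nu/4=\varepsilon^2$. The size must therefore be at least $3T/4\ge\frac38\sqrt\nu\,\Phi$. □

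## 6. RELATED WORK

The closest work is that of Garofalakis and Gibbons [2004], who introduced unbiased wavelet synopses and the objective used in Section 4. Deligiannakis et al. [2005] give a faster approximation scheme for choosing the probabilities. Both use independent coins.

Garofalakis and Kumar [2005] optimize maximum error over deterministic Haar synopses that retain true coefficient values. Guha and Harb [2008] allow arbitrary values. They obtain an approximation scheme for Haar wavelets and, for general compactly supported wavelets, an $O(\log N)$-approximation of the error and a quasi-polynomial scheme. These synopses are biased. The bound on $|Z_v-c_v|$ that opens our lower bound is, for absolute point error, their Lemma 2.

Unbiased sparsification has been studied for gradient compression [Wangni et al. 2018; Wang et al. 2018], where keeping a coordinate with probability proportional to its magnitude, capped at 1, minimizes the squared Euclidean error. Barnes et al. [2024] characterize optimal unbiased sparsifications under a hard size limit, for convex divergences that are permutation-invariant or additively separable. The maximum reconstruction error, as a function of the wavelet coefficients, is neither.

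The nearest precedent for combining unbiasedness with hard bounds on both size and error is the structure-aware sampling of Cohen et al. [2011], which is related to dependent rounding [Gandhi et al. 2006]. It samples data cells, and its error on one-dimensional ranges is at most twice the sampling threshold. Its size thus reflects the magnitudes of the data values rather than those of the wavelet coefficients.

Several of our tools are known. The sampling step (2) is Maurey's [Pisier 1981]. Lemma 3.2 is a standard kind of tree partition; partitions into dyadic rings were used for Haar approximation by Cohen et al. [1999]. Splitting a tree and passing errors to finer scales are central to deterministic approximation in the uniform norm [DeVore et al. 1992; Dahmen and Petrushev 2006]. The shifted grids are the familiar one-third trick (see Mei [2003]). What we add is a cancellation that is linear in the sampling error, which preserves the mean, together with the proof that the resulting size is optimal up to constants on every instance.

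## 7. DISCUSSION

The formula shows when unbiasedness is cheap. Consider absolute point error for one-dimensional Haar wavelets, and let $\sigma(t)$ be the smallest size of a deterministic synopsis with error at most $t$. Such a synopsis must store a value for every coefficient that exceeds $t$ in magnitude. Therefore

$$\Phi=\frac1\varepsilon\int_0^\varepsilon\#\{v\ge1:|c_v|>t\}\,dt\le\frac1\varepsilon\int_0^\varepsilon\sigma(t)\,dt.$$

If $\sigma(t)\le Q t^{-\alpha}$ for some $\alpha<1$ and all $t\le\varepsilon$, then $O(1+Q\varepsilon^{-\alpha}/(1-\alpha))$ coefficients suffice for an unbiased synopsis too. At the other extreme, data that alternate between $+\varepsilon$ and $-\varepsilon$ have $\sigma(\varepsilon)=0$ but $\Phi=N/2$. An unbiased synopsis cannot ignore noise whose amplitude is close to the tolerance.

Our results have limits. The constants have not been optimized, and we report no experiments. The factor of $\log N$ in Section 4 is asymptotic. The approximation is in space, at a given error; we do not claim a near-optimal error at exactly the same budget. The lower bounds for relative error use nonnegativity, and the range-sum results are one-dimensional. We do not know the correct formula for the standard decomposition, or for relative error with smooth wavelets.

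## 8. CONCLUSIONS

A wavelet synopsis can be unbiased and still meet its space and error bounds in every outcome. For the four Haar guarantees of Table II, the space this requires is, up to constants, the capped sum of coefficient magnitudes measured against their local tolerances, and one pass over the data attains it. For absolute point error the same formula holds for all local multiresolution bases in any fixed dimension. In each case it is achieved by coordinating the rounding, so that the error made in one part of the tree is cancelled before it reaches the next.
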